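# Multinomial Bounds for the Generalized Sample Variance and Other Partite $U$-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. observations in a $d$-dimensional simplex, we compare the determinant of the sample covariance matrix with the same statistic for a loaded die on the vertices. The die has the same generalized variance, and $d$ of its faces are equally likely. For every sample size $n>d$ it maximizes the variance of the statistic, and it maximizes the expectation of every nonnegative convex function up to the factor $(d+1)/2$. This gives bounds for both tails with the best possible exponents. The same exponents hold in the circumscribed ellipsoid (for the lower tail, asymptotically). The comparison extends to all $U$-statistics whose kernel is nonnegative and dominated by the permanent of a stochastic matrix. For indicator kernels of order two, it holds with constant one exactly when the kernel is triangle-free.

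## 1. Introduction and Results

Consider independent copies $X_1,\dots,X_n$ of a random vector $X\in\mathbb R^d$ with covariance matrix $\Sigma$. Put $r=d+1$ and $(n)_k=n(n-1)\cdots(n-k+1)$, and assume $n\ge r$. The generalized variance of Wilks [1] and its unbiased estimator are

$$v=\det\Sigma,\qquad \widehat v=\frac{1}{(n-1)_d}\det\sum_{i=1}^n(X_i-\overline X)(X_i-\overline X)^{\mathsf T}.\tag{1.1}$$

For $d=1$ these are the variance and the sample variance. The condition $0\le X\le1$ becomes $X\in\Delta$, where $\Delta$ is the simplex of points $x$ for which

$$\lambda(x)=(1-x_1-\dots-x_d,\ x_1,\dots,x_d)^{\mathsf T}\tag{1.2}$$

is a probability vector. Any other simplex reduces to $\Delta$ by an affine map, which multiplies $v$ and $\widehat v$ by the same constant.

Row and column operations give $v=\det\mathbb E\lambda(X)\lambda(X)^{\mathsf T}$ and $(n)_r\widehat v=\det\sum_i\lambda(X_i)\lambda(X_i)^{\mathsf T}$. By the Cauchy–Binet formula, the statistic $W=(n)_r\widehat v$ satisfies

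$$W=\sum_{i_1<\dots<i_r}u(X_{i_1},\dots,X_{i_r}),\qquad v=\frac1{r!}\,\mathbb Eu(X_1,\dots,X_r),\tag{1.3}$$

with $u(x_1,\dots,x_r)=\det^2\big(\lambda_j(x_i)\big)$.

We work with a wider class of kernels. Let $r=d+1\ge2$, and let $X$ take values in any measurable space. Call a symmetric measurable kernel $u$ *partite* if there is a measurable map $\lambda$ into the probability vectors of $\mathbb R^r$ such that

$$0\le u(x_1,\dots,x_r)\le\operatorname{per}\big(\lambda_j(x_i)\big),\tag{1.4}$$

where per is the permanent. For any kernel we define $W$ and $v$ by (1.3). Under (1.4) we have $v\le r^{-r}$ and $W\le(n/r)^r$ (see Section 3).

A stochastic matrix satisfies $|\det|\le\operatorname{per}\le1$. Hence on $\Delta$ the kernel $|\det(\lambda_j(x_i))|^\alpha$ is partite for every $\alpha\ge1$. The choice $\alpha=2$ gives $\widehat v$. The choice $\alpha=1$ gives the mean volume of sample simplices (Oja [2]), which for $d=1$ is Gini's mean difference. The edge indicator of an $r$-partite $r$-uniform hypergraph is partite as well.

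Section 1 states and discusses the results. Section 2 solves an extremal problem for products of multinomial counts, and Section 3 deduces the theorems from it.

We first review what is known. Bentkus and van Zuijlen [3] bounded both tails of the sample variance using Hoeffding's reduction [4] of a $U$-statistic to $[n/r]$ independent blocks. They regarded the sample variance as a test case for nonlinear statistics. They also observed that their bounds miss the constant of the Central Limit Theorem, and asked for new methods suited to finite $n$.

For $d=1$, Maurer and Pontil [5] used self-bounding functions, and Martinez-Taboada and Ramdas [6] obtained empirical Bernstein intervals that are sharp to first order. Ferguson and Kuo [7] showed that Bernoulli laws are least favorable for estimating a variance at certain small sample sizes. For $d\ge2$ one can apply Bernstein inequalities for $U$-statistics [8] or matrix Chernoff bounds [9]. These need the variance of a projection of the kernel or eigenvalues of the second moment matrix, and they do not identify a worst distribution for given $v$.

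Our bounds refer to the following distribution. Write

$$\psi(a)=a\Big(\frac{1-a}{d}\Big)^d,\qquad \pi(a)=\Big(a,\frac{1-a}d,\dots,\frac{1-a}d\Big)\in\mathbb R^r.\tag{1.5}$$

The function $\psi$ is an increasing concave bijection of $[0,1/r]$ onto $[0,r^{-r}]$, and $\psi^{-1}$ denotes its inverse. Let

$$p=\psi^{-1}(v),\qquad W_*=N_1\cdots N_r,\tag{1.6}$$

where $(N_1,\dots,N_r)$ is multinomial with $n$ trials and probabilities $\pi(p)$. We call the law that gives the vertices of $\Delta$ the probabilities $\pi(p)$ the *loaded die*. Its generalized variance is $v$, and for it $W$ is distributed as $W_*$.

**Theorem 1.1.** *Let $u$ be a partite kernel of order $r$, and let $n\ge r$. Then*

$$\mathbb Ef(W)\le\frac r2\,\mathbb Ef(W_*)\tag{1.7}$$

*for every continuous convex function $f\ge0$ on $[0,(n/r)^r]$. Moreover,*

$$\mathbb EW=\mathbb EW_*,\qquad \operatorname{var}W\le\operatorname{var}W_*.\tag{1.8}$$

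Thus, with the supremum taken over all laws on $\Delta$ with $\det\Sigma=v$,

$$\mathbb Ef\Big(\frac{W_*}{(n)_r}\Big)\le\sup\mathbb Ef(\widehat v)\le\frac{d+1}2\,\mathbb Ef\Big(\frac{W_*}{(n)_r}\Big)\tag{1.9}$$

for all nonnegative convex $f$. The factor does not depend on $n$, $v$ or $f$.

For $d=1$ the factor is one, and the variance determines the law on the vertices up to symmetry. For $d\ge2$ and $0<v<r^{-r}$, a continuum of laws on the vertices have generalized variance $v$. Lemma 2.2 shows that among them the loaded die is the largest in the convex order, for all $n$ at once and with no factor.

The functions $(y-h)_+$ and $(h-y)_+$ turn (1.7) into computable tail bounds. To obtain closed forms, put

$$\widehat p=\psi^{-1}\Big(\frac W{n^r}\Big),\qquad I(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.\tag{1.10}$$

For the generalized variance, $W/n^r$ is the determinant of the empirical covariance matrix with divisor $n$. For $a\ge p$, the quantity $e^{-I(a,p)}$ is the Hoeffding function $H\big(\frac{a-p}{1-p};p\big)$ of [3].

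**Theorem 1.2.** *Let $u$ be a partite kernel of order $r=d+1$, and let $v>0$ and $n\ge r$. Write $x=nI(a,p)$. If $p\le a\le1/r$, then*

$$\mathbb P\{\widehat p\ge a\}\le\frac r2\,e^{-x}.\tag{1.11}$$

*If $0\le a<p$ and $x\ge2d$, then*

$$\mathbb P\{\widehat p\le a\}\le\frac{er}2\Big(\frac{ex}d\Big)^de^{-x}.\tag{1.12}$$

*For the loaded die and fixed $a\in[0,1/r)$, $a\ne p$, the corresponding probability is $\exp\{-nI(a,p)+o(n)\}$. Hence neither exponent can be improved.*

The exponents persist well outside the simplex. Let $\mathcal E=\{x\in\mathbb R^d:|\lambda(x)|\le1\}$, with $\lambda$ as in (1.2) and the Euclidean norm. An affine map that makes $\Delta$ regular takes $\mathcal E$ to the circumscribed ball. The next result therefore covers observations of bounded Euclidean norm.

**Corollary 1.3.** *Let $X\in\mathcal E$, $v=\det\Sigma>0$ and $W=(n)_r\widehat v$. Then*

$$\mathbb P\{\widehat p\ge a\}\le e^{-nI(a,p)},\qquad p\le a\le1/r,\quad n\ge r,\tag{1.13}$$

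$$\limsup_{n\to\infty}\frac1n\log\mathbb P\{\widehat p\le a\}\le-I(a,p),\qquad0\le a\le p.\tag{1.14}$$

Here $p$ and $\widehat p$ are well defined, because $v$ and $W/n^r$ are determinants of positive semidefinite matrices of trace at most one. The loaded die lies in $\mathcal E$, so the exponents are again the best possible.

For indicator kernels of order two, condition (1.4) can be replaced by one that is necessary and sufficient.

**Theorem 1.4.** *Let $r=2$, and let $u$ be a symmetric measurable kernel with values in $\{0,1\}$. The following are equivalent:*

(i) *$u(X_1,X_2)u(X_1,X_3)u(X_2,X_3)=0$ almost surely;*

(ii) *$v\le1/4$, and $\mathbb Ef(W)\le\mathbb Ef(W_*)$ for all $n\ge2$ and all convex $f:\mathbb R\to\mathbb R$.*

This is a distributional form of Mantel's theorem. Among triangle-free graphs of a given density, the complete bipartite one has the most dispersed edge count under i.i.d. vertex sampling. Second moments of related edge counts are studied in [10].

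Let us compare the constants with those of the block method. For $0<v<r^{-r}$ and $\psi(a)=v+t$, Taylor's formula gives $I(a,p)\sim t^2/(2\tau^2)$ as $t\to0$. The block method, applied to a kernel in $[0,1]$ with mean $r!\,v$, gives $\tau_0^2$ in place of $\tau^2$ for large $n$. Here

$$\tau^2=\frac{v(1-p)^{d-1}(1-rp)^2}{d^d},\qquad \tau_0^2=\frac{v(1-r!\,v)}{d!}.\tag{1.15}$$

By the delta method, $\tau^2$ is the limiting variance of $\sqrt n(\widehat v-v)$ for the loaded die. The ratio $\tau_0^2/\tau^2$ tends to $d^d/d!$ as $v\to0$, and to infinity as $v\to r^{-r}$.

### Conclusions

When only the simplex and $v$ are given, (1.9) determines the best convex bounds for every $n$ within the factor $(d+1)/2$. We do not know whether this factor can be removed for $d\ge2$. It is absent for the variance and for laws on the vertices. Our bounds use no further information, such as the mean or the fourth moment. When that information is available, bounds that use it, as in [3, 6], can be smaller.

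## 2. Sharp Upper Bounds for Products of Multinomial Counts

For a vector $L$ of nonnegative integers, write $|L|=\sum L_i$, $L!=\prod L_i!$ and $t^L=\prod t_i^{L_i}$. The symbol $[t^L]$ extracts a coefficient.

Given $m\ge0$ and a function $f$, define the polynomial $R_f$ by

$$R_f(x+y,xy)=\sum_{k=0}^m\binom mkf\big(k(m-k)\big)x^ky^{m-k}.\tag{2.1}$$

The right side is symmetric and homogeneous, so $R_f(s,g)$ is a linear combination of the monomials $s^{m-2j}g^j$.

**Lemma 2.1.** *Let $\Gamma$ be a finite triangle-free graph. Put $s(t)=\sum_it_i$, the sum over its vertices, and $g(t)=\sum_{ij}t_it_j$, the sum over its edges. If $|L|=m$, then $g(L)\le m^2/4$, and every convex $f$ on $[0,m^2/4]$ satisfies*

$$\frac{m!}{L!}f\big(g(L)\big)\le[t^L]\,R_f\big(s(t),g(t)\big).\tag{2.2}$$

The positivity used in the proof is known in combinatorics. The statement about the logarithm belongs to the theory of Cartier and Foata [11]; see also Scott and Sokal [12]. Its consequence for $R_f$ amounts to $e$-positivity of the chromatic symmetric function of the complement of $\Gamma$; compare [13, 14]. We include the short argument.

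*Proof.* For a set $V$ of vertices, let $C_V=1-s-g'$ with $g'=-g$, where $s$ and $g$ are formed from the subgraph induced on $V$; that is,

$$C_V=1-\sum_{i\in V}t_i+\sum_{\text{edges }ij\subset V}t_it_j.$$

Fix $i\in V$, and let $V'$ be the set of neighbors of $i$ in $V$. Since $V'$ contains no edge, $C_V=C_{V\setminus i}-t_iC_{V'}$. Hence, as formal power series,

$$\frac{C_{V\setminus i}}{C_V}=\frac1{1-\rho},\qquad\rho=t_i\,\frac{C_{V'}}{C_{V\setminus i}}.\tag{2.3}$$

The quotient in $\rho$ is a telescoping product of quotients like the left side of (2.3), formed for smaller sets. By induction on $|V|$, both $\rho$ and $1/(1-\rho)$ have nonnegative coefficients. So does $-\log(1-\rho)$. Telescoping once more, we see that $-\log(1-s(t)+g(t))$ has nonnegative coefficients.

Express $x^j+y^j$ as a polynomial in $x+y$ and $xy$, and substitute $x+y=s(t)$ and $xy=g(t)$. Since

$$-\log\big((1-x)(1-y)\big)=\sum_{j\ge1}\frac{x^j+y^j}j,$$

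the result is $j$ times the homogeneous part of degree $j$ of $-\log(1-s(t)+g(t))$. It therefore has nonnegative coefficients.

In (2.1), the terms $k$ and $m-k$ with $k<m/2$ combine to a multiple of $(xy)^k(x^{m-2k}+y^{m-2k})$. The middle term, if there is one, is a multiple of $(xy)^{m/2}$. Consequently

$$\Lambda(f)=\frac{L!}{m!}\,[t^L]\,R_f\big(s(t),g(t)\big)$$

is a combination of the values $f(k(m-k))$ with nonnegative weights.

For $f\equiv1$ we have $R_f=s^m$ and $\Lambda(f)=1$. For $f(y)=y$ we have $R_f=m(m-1)gs^{m-2}$ and $\Lambda(f)=g(L)$. Thus $\Lambda$ is the expectation under a law on $[0,m^2/4]$ with mean $g(L)$. Jensen's inequality gives (2.2). □

For the rest of this section $f$ is convex on $[0,(n/r)^r]$, with no sign restriction. Write

$$\Phi(q)=\sum_{|L|=n}\frac{n!}{L!}f(L_1\cdots L_r)\,q^L,\qquad\operatorname{Ent}(q)=-\sum_{j=1}^rq_j\log q_j.\tag{2.4}$$

In particular, $\Phi(\pi(p))=\mathbb Ef(W_*)$.

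**Lemma 2.2.** *Let $q\in\mathbb R^r$ be a probability vector with positive coordinates, and let $b=\psi^{-1}(q_1\cdots q_r)$. Then*

$$\Phi(q)\le\Phi(\pi(b)),\qquad\operatorname{Ent}(q)\le\operatorname{Ent}(\pi(b)).\tag{2.5}$$

Varying three coordinates at a time is a standard device [15], and the entropy inequality is known [15, 16]. The new point is the sign of the derivative of $\Phi$, which comes from (2.8) below.

*Proof.* The case $r=2$ is trivial, so let $r\ge3$. The vector field

$$\Xi=q_1(q_2-q_3)\partial_1+q_2(q_3-q_1)\partial_2+q_3(q_1-q_2)\partial_3$$

annihilates both $q_1+q_2+q_3$ and $q_1q_2q_3$. We claim that

$$\Xi\Phi\le0,\qquad\Xi\operatorname{Ent}\le0\qquad\text{whenever }q_1>q_2>q_3>0.\tag{2.6}$$

Recall that a convex function $G$ satisfies

$$\sum_{\rm cyc}(z_2-z_3)G(z_1)\ge0,\qquad z_1>z_2>z_3,\tag{2.7}$$

where the sum runs over the cyclic shifts of $(1,2,3)$. The choice $G(z)=z\log z+z$ proves the claim for the entropy.

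For $\Phi$, group the terms of (2.4) by the values of $L_4,\dots,L_r$. Each group is a positive multiple, not depending on $q_1,q_2,q_3$, of

$$\phi=\sum_{K_1+K_2+K_3=m}f(cK_1K_2K_3)\frac{q^K}{K!},\qquad c=L_4\cdots L_r.$$

It suffices to treat $\phi$. We have $\Xi q^K=-q^K\sum_{\rm cyc}(K_2-K_3)q_1$. So, for $J=(J_1,J_2,J_3)$ with $|J|=m+1$, the coefficient of $q^J$ in $\Xi\phi$ is $-\beta(J)/J!$, where

$$\beta(J)=\sum_{\rm cyc}(J_2-J_3)\,J_1\,f\big(c(J_1-1)J_2J_3\big).$$

A term whose factor $J_1$ vanishes is read as zero. The function $\beta$ is antisymmetric, and therefore

$$\Xi\phi=-\sum_{\substack{J_1>J_2>J_3\ge0\\|J|=m+1}}\frac{\beta(J)}{J!}\det\big(q_i^{J_j}\big)_{i,j\le3}.\tag{2.8}$$

These generalized Vandermonde determinants are positive for $q_1>q_2>q_3>0$.

If $J_3=0$, then $\beta(J)=J_1J_2f(0)-J_1J_2f(0)=0$. If $J_3\ge1$, put $P=cJ_1J_2J_3$. Then $\beta(J)$ is the sum in (2.7) for the points $J_1>J_2>J_3$ and the function

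$$G(z)=z\,f\Big(\frac{Pz-P}z\Big),\qquad J_3\le z\le J_1.$$

This function is convex, being the restriction to a line of the jointly convex function $(y,z)\mapsto zf(y/z)$. Hence $\beta(J)\ge0$, and (2.6) follows.

Now let $\Psi$ be either $\Phi$ or $\operatorname{Ent}$. The probability vectors with product $\psi(b)$ form a compact set. Among the maximizers of $\Psi$ on this set, choose one whose smallest coordinate is as small as possible.

Suppose that its other $r-1$ coordinates are not all equal. By symmetry we may label them so that $q_1>q_2\ge q_3=\min_jq_j$. Follow the flow of $-\Xi$ for a short time. The sum and the product are preserved, $q_2$ strictly increases, and $q_3$ strictly decreases. By (2.6), $\Psi$ does not decrease. This contradicts the choice of the maximizer, which must therefore be a permutation of $\pi(b)$. □

**Corollary 2.3.** *Let $M$ be multinomial with $n$ trials and positive probabilities $q_1,\dots,q_r$. Let $0<\theta\le1$ and $v=\theta q_1\cdots q_r$. Given $M$, let $B_i$ be binomial with parameters $M_i$ and $\theta$, and put*

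$$F_i(M)=\mathbb E\Big[f\Big(B_i\prod_{l\ne i}M_l\Big)\,\Big|\,M\Big].\tag{2.9}$$

*Then, for all $i\ne j$,*

$$\mathbb E\max\{F_i(M),F_j(M)\}\le\mathbb Ef(W_*).\tag{2.10}$$

*Proof.* Take $i=1$, $j=2$, and condition on $M_3,\dots,M_r$. Put $m=M_1+M_2$, $c=M_3\cdots M_r$ and $f_c(y)=f(cy)$. Regard $F_1$ and $F_2$ as functions of $(M_1,M_2)$.

Apply Lemma 2.1 to the graph consisting of one edge and one isolated vertex, so that $s=t_1+t_2+t_3$ and $g=t_1t_2$. The substitution $t=(\theta x,\,y,\,(1-\theta)x)$ preserves coefficientwise inequalities. For $a+b=m$ it gives

$$\binom maF_1(a,b)\le[x^ay^b]\,R_{f_c}(x+y,\theta xy).\tag{2.11}$$

The polynomial on the right is symmetric in $x$ and $y$, and $F_2(a,b)=F_1(b,a)$. Hence (2.11) also holds with $\max\{F_1,F_2\}$ in place of $F_1$.

Set $x=q_1/(q_1+q_2)$ and $y=1-x$, multiply by $x^ay^b$, and sum. The conditional expectation of the maximum is then at most

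$$R_{f_c}(1,\theta xy)=\mathbb Ef_c\big(K(m-K)\big),$$

where $K$ is binomial with parameters $m$ and $z$, and $z(1-z)=\theta xy$. The number $z$ does not depend on the conditioning. So the left side of (2.10) is at most $\Phi(q')$, where

$$q'=\big((q_1+q_2)z,\ (q_1+q_2)(1-z),\ q_3,\dots,q_r\big).$$

The coordinates of $q'$ have product $v$, and Lemma 2.2 completes the proof. □

## 3. Proofs

We begin by reducing a partite kernel to an $r$-sample statistic. Given the observations, color each $X_i$ independently, choosing color $j$ with probability $\lambda_j(X_i)$. The color counts $M=(M_1,\dots,M_r)$ are multinomial with probabilities $q_j=\mathbb E\lambda_j(X)$.

Call a set of $r$ observations *complete* if it carries all $r$ colors. Given the observations, the probability of this event is the permanent in (1.4). Put $w=u/\operatorname{per}\in[0,1]$, with $0/0=0$, and let $W'$ be the sum of $w$ over all complete sets. Then

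$$\mathbb E[W'\mid X_1,\dots,X_n]=W,\qquad0\le W'\le M_1\cdots M_r\le(n/r)^r.\tag{3.1}$$

In particular, $W\le(n/r)^r$. Taking expectations in (1.4) gives $v\le q_1\cdots q_r\le r^{-r}$.

If $v=0$, then $W=W_*=0$ almost surely and Theorem 1.1 is trivial. Assume $v>0$, so that all $q_j$ are positive. Given the colors, the observations are independent, and those of color $j$ have density $\lambda_j/q_j$ with respect to the law of $X$. Let $Y_1,\dots,Y_r$ be independent with these $r$ laws. By the symmetry of $w$,

$$\theta\overset{\rm def}=\mathbb Ew(Y_1,\dots,Y_r)=\frac{\mathbb Eu(X_1,\dots,X_r)}{r!\,q_1\cdots q_r}=\frac v{q_1\cdots q_r}.\tag{3.2}$$

Thus Corollary 2.3 applies to these $q$ and $\theta$.

*Proof of Theorem 1.1.* Condition on the colors, and let $i$ be a color with the smallest count. We use Hoeffding's averaging argument for several samples [4, Section 5].

Suppose that $M_i\ge1$. Order the observations within each color. For $k\le M_i$, form the complete set consisting of the $k$th observation of each color, and let $V$ be the sum of $w$ over these disjoint sets. The average of $V\prod_{l\ne i}M_l$ over all orderings is $W'$.

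Each $V$ is a sum of $M_i$ independent variables in $[0,1]$ with mean $\theta$. Replacing them by Bernoulli variables with the same mean can only increase the expectation of a convex function. By Jensen's inequality,

$$\mathbb E[f(W')\mid\text{colors}]\le F_i(M).$$

This also holds when $M_i=0$, since both sides then equal $f(0)$.

The index $i$ belongs to $r-1$ pairs, and all the $F_j$ are nonnegative. Therefore

$$(r-1)F_i(M)\le\sum_{j<l}\max\{F_j(M),F_l(M)\}.$$

By (3.1) and Corollary 2.3,

$$\mathbb Ef(W)\le\mathbb Ef(W')\le\frac1{r-1}\binom r2\mathbb Ef(W_*),$$

which is (1.7).

We turn to (1.8). Both means equal $(n)_rv$. Label the colors so that $q_1$ is the smallest probability. For $S\subset\{1,\dots,r\}$ put

$$w_S=\mathbb E[w(Y_1,\dots,Y_r)\mid Y_j,\ j\in S],\qquad c_S=(n)_{2r-|S|}\prod_{j\in S}q_j\prod_{j\notin S}q_j^2.$$

The number $c_S$ is the expected number of ordered pairs of complete sets that share their observations in exactly the colors of $S$. Hence $\mathbb E(W')^2=\sum_Sc_S\,\mathbb Ew_S^2$.

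Hoeffding's decomposition provides numbers $\sigma_T^2\ge0$, indexed by the nonempty sets $T$, such that

$$\mathbb Ew_S^2=\theta^2+\sum_{\emptyset\ne T\subset S}\sigma_T^2,\qquad\sum_T\sigma_T^2=\operatorname{var}w\le\theta(1-\theta).$$

For $j\in T$ we have

$$\sum_{S\supset T}c_S\le\sum_{S\ni j}c_S\le\sum_{S\ni1}c_S.$$

The second inequality follows by interchanging $1$ and $j$ and using $q_1\le q_j$. Consequently

$$\mathbb EW^2\le\mathbb E(W')^2\le\theta^2\sum_Sc_S+\theta(1-\theta)\sum_{S\ni1}c_S=\mathbb E(B_1M_2\cdots M_r)^2.$$

The last equality uses $\mathbb E[B_1^2\mid M]=\theta^2M_1^2+\theta(1-\theta)M_1$ and $M_j^2=M_j+(M_j)_2$. By Corollary 2.3 with $f(y)=y^2$, the right side is at most $\mathbb EW_*^2$. □

Below, $D(q\|q')=\sum_jq_j\log(q_j/q_j')$ is the relative entropy.

**Proposition 3.1.** *Let $q\in\mathbb R^r$ be a probability vector, and let $b=\psi^{-1}(q_1\cdots q_r)$. Then $b\le q_1$. If $b\le p$ and $0<p\le1/r$, then also $I(b,p)\le D(q\|\pi(p))$.*

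*Proof.* The inequality between the arithmetic and geometric means gives $\psi(b)\le\psi(q_1)$, which excludes $q_1<b$. Next,

$$D(q\|\pi(p))=-\operatorname{Ent}(q)+q_1\log\frac{1-p}{dp}+\log\frac d{1-p},$$

and the coefficient of $q_1$ is nonnegative. For $b>0$, Lemma 2.2 and $q_1\ge b$ show that this is at least $D(\pi(b)\|\pi(p))=I(b,p)$. The case $b=0$ follows by continuity. □

*Proof of Theorem 1.2.* For $s\ge0$, the function $y\mapsto\exp\{sn\psi^{-1}(y/n^r)\}$ is convex. Proposition 3.1 gives $n\psi^{-1}(W_*/n^r)\le N_1$. By (1.7),

$$\mathbb P\{\widehat p\ge a\}\le\frac r2\inf_{s\ge0}e^{-sna}\,\mathbb Ee^{sN_1}=\frac r2e^{-nI(a,p)},$$

which is (1.11).

For (1.12) we use a theorem of Agrawal [17]. It states that a multinomial vector $N$ with $n$ trials, $d+1$ cells and probability vector $\pi$ satisfies

$$\mathbb E\exp\{snD(N/n\,\|\,\pi)\}\le(1-s)^{-d},\qquad0\le s<1.\tag{3.3}$$

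Put $J(y)=nI(\psi^{-1}(y),p)$ for $0\le y\le v$. This function is continuous and strictly decreasing, with $J(v)=0$. Let $\ell(b)=\log(b/(1-b))$. For $y=\psi(b)$ with $0<b<p$,

$$-J'(y)=nd^d\cdot(1-b)^{1-d}\cdot\frac{\ell(p)-\ell(b)}{p-b}\cdot\frac{p-b}{1-rb}.$$

The factor $(1-b)^{1-d}$ lies in $[1,e]$. The last two factors are nonincreasing in $b$, because $\ell$ is concave on $(0,1/2]$ and $rp\le1$. Hence

$$-J'(y_2)\le-eJ'(y_1),\qquad0<y_1\le y_2<v.\tag{3.4}$$

Let $t=\psi(a)$, so that $J(t)=x$. Choose $h\in(t,v)$ with $J(h)=x-1$, and put $f(y)=(h-y)_+/(h-t)$. For $y<t$, compare the averages of $-J'$ over $[y,t]$ and $[t,h]$ by means of (3.4). This gives

$$f(y)=1+\frac{t-y}{h-t}\le1+e\big(J(y)-x\big).$$

For $t\le y<h$ we have $f(y)\le1$ and $J(y)-x>-1$.

Set $s=1-d/x\in[1/2,1)$. Since $1+ez\le e^{1+z/2}$ for $z\ge0$, both cases give

$$f(y)\le\exp\{1+s(J(y)-x)\},\qquad0\le y<h.$$

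On the event $W_*/n^r<h$, Proposition 3.1 gives $J(W_*/n^r)\le nD(N/n\,\|\,\pi(p))$. Off this event, $f(W_*/n^r)=0$. By (1.7) and (3.3),

$$\mathbb P\{\widehat p\le a\}\le\mathbb Ef(W/n^r)\le\frac r2e^{1-sx}(1-s)^{-d},$$

which is (1.12).

It remains to prove sharpness. By Stirling's formula, count vectors $L$ with $L/n\to\pi(b)$ have probability $\exp\{-nI(b,p)+o(n)\}$ under the loaded die, and along them $\widehat p\to b$. Let $b\downarrow a$ for the upper tail and $b\uparrow a$ for the lower tail. For $a=0$, use $\mathbb P\{N_1=0\}=e^{-nI(0,p)}$. □

*Proof of Corollary 1.3.* Let $y,z\in\mathbb R^r$ have nonnegative coordinates with sums at most one, and let all $z_j$ be positive. Complete them to probability vectors $\bar y,\bar z\in\mathbb R^{r+1}$. We first show that

$$D(\bar y\|\bar z)\ge I\big(\psi^{-1}(y_1\cdots y_r),\,\psi^{-1}(z_1\cdots z_r)\big).\tag{3.5}$$

Take observations with law $\bar z$ on $\{1,\dots,r+1\}$, and let $u$ indicate that its arguments are $1,\dots,r$ in some order. This kernel is partite: give the value $j\le r$ color $j$, and the value $r+1$ any color. Here $v=z_1\cdots z_r$, and $W$ is the product of the first $r$ counts.

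If $D(\bar y\|\bar z)<\infty$, there are count vectors $L$ with $L/n\to\bar y$ and probability $\exp\{-nD(\bar y\|\bar z)+o(n)\}$. Along them $\widehat p\to\psi^{-1}(y_1\cdots y_r)$. Compare this probability with (1.11) or (1.12), and let the threshold approach the limit of $\widehat p$. This proves (3.5).

Now let $X\in\mathcal E$. Write $\lambda=\lambda(X)$, $Q_0=\mathbb E\lambda\lambda^{\mathsf T}$ and $Q_n=n^{-1}\sum_i\lambda(X_i)\lambda(X_i)^{\mathsf T}$. Cramér's theorem [18, Theorem 2.2.30] states that, for closed sets $\mathcal F$ of symmetric matrices,

$$\limsup_{n\to\infty}\frac1n\log\mathbb P\{Q_n\in\mathcal F\}\le-\inf_{Q\in\mathcal F}\Lambda^*(Q),\qquad\Lambda^*(Q)=\sup_A\big\{\operatorname{tr}AQ-\log\mathbb Ee^{\lambda^{\mathsf T}A\lambda}\big\}.$$

Only positive semidefinite $Q$ of trace at most one need be considered.

Fix an orthonormal basis, and let $y$ and $z$ be the diagonals of $Q$ and $Q_0$ in this basis. Let $A$ be diagonal with entries $\alpha_j$. Convexity of the exponential and $|\lambda|\le1$ give

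$$\mathbb Ee^{\lambda^{\mathsf T}A\lambda}\le1+\sum_jz_j(e^{\alpha_j}-1).$$

Optimizing over the $\alpha_j$, we obtain $\Lambda^*(Q)\ge D(\bar y\|\bar z)$.

If $\det Q\le\psi(a)\le v$, choose an eigenbasis of $Q$. Then $\prod y_j\le\psi(a)$, and Hadamard's inequality gives $\prod z_j\ge v$. If $\det Q\ge\psi(a)\ge v$, choose an eigenbasis of $Q_0$. Then $\prod z_j=v$ and $\prod y_j\ge\psi(a)$. In both cases (3.5) gives $\Lambda^*(Q)\ge I(a,p)$, since $I$ increases as its arguments move apart. This proves (1.14) and its analogue for the upper tail.

Finally, let $P_n=\mathbb P\{\det Q_n\ge\psi(a)\}$. The positive semidefinite matrices with determinant at least $\psi(a)$ form a convex set. Splitting $kn$ observations into $k$ blocks therefore gives $P_n^k\le P_{kn}$. Letting $k\to\infty$ proves (1.13). □

*Proof of Theorem 1.4.* Assume (ii), and take $n=3$ and $f(y)=(y-2)_+$. Since $W_*\le2$, we get $\mathbb P\{W=3\}=0$, which is (i).

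Assume (i). The graph on $\{1,\dots,n\}$ that joins $i$ and $j$ when $u(X_i,X_j)=1$ is almost surely triangle-free. Lemma 2.1 with $m=n$ and $L=(1,\dots,1)$ gives $W\le n^2/4$ and

$$f(W)\le\frac1{n!}[t_1\cdots t_n]\,R_f\big(s(t),g(t)\big).\tag{3.6}$$

Thus $n(n-1)v\le n^2/4$ for all $n$, and so $v\le1/4$.

The coefficient $[t_1\cdots t_n]\,s^{n-2j}g^j$ is $(n-2j)!$ times the number of ordered $j$-tuples of disjoint edges. Its expectation is

$$(n-2j)!\,(n)_{2j}\,2^{-j}(2v)^j=n!\,v^j.$$

Taking expectations in (3.6), we obtain $\mathbb Ef(W)\le R_f(1,v)=\mathbb Ef(W_*)$. □
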